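# The exact order of the error in the chi-square-mixture approximation for the two-sample MMD statistic

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Smaga (2022) proved that, under the null hypothesis, the unbiased maximum mean discrepancy (MMD) statistic converges to a chi-square-type mixture when the kernel and the distribution are fixed and the sample sizes are proportional. We bound the error of this approximation from above and from below, for every kernel and distribution for which the mixture is defined and for all sample sizes. Let $m=n_1n_2/(n_1+n_2)$. Up to an additive term $1/m$, which cannot be omitted, an explicit sum of truncated kernel moments bounds the Kolmogorov error from below and is the exact order of that error after Gaussian smoothing. The constants are absolute, and no eigenvalue condition is imposed. Consequently, a single Lindeberg condition is necessary and sufficient for the approximation when the kernel, the distribution and the dimension vary freely. For the Gaussian kernel with the population median bandwidth on $\mathbb R^p$, the approximation is valid uniformly over all distributions if and only if $p=o(m^2)$. We also give a permutation-free test that has asymptotically exact level under the Lindeberg condition.

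**MSC2020 subject classifications:** Primary 62E17, 62G10; secondary 60F05.

**Keywords and phrases:** Chi-square-type mixture, degenerate U-statistic, maximum mean discrepancy, reverse Berry–Esseen inequality, two-sample problem.

## 1. Introduction

### 1.1. Two-sample problem and its null approximation

An MMD test compares two samples through the values of a positive semidefinite kernel, so it applies to vectors, curves and other structured data. Its critical value is often taken from a weighted sum of centered chi-square variables. Theorem 3.1 of Zhang and Smaga [21] justifies this for a fixed kernel of finite trace, a fixed distribution and proportional sample sizes.

In applications the dimension may exceed the sample sizes, the bandwidth changes with the dimension, and one sample may be much smaller than the other. A limit theorem for a fixed model does not say whether the approximation is then accurate, or what makes it fail.

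### 1.2. Existing results

The limit law for proportional samples also appears in Gretton et al. [6]. Wei, Jalali and Sutherland [19] remove the proportionality condition, keeping the kernel and the distribution fixed.

For varying models, several sufficient conditions are known. Gao and Shao [5] obtain normal approximations for the MMD in high dimension. Xu, Zhang and Wu [20] and Huang et al. [11] approximate one-sample quadratic statistics by Gaussian quadratic forms under Lyapunov conditions. Limit theorems for generalized U-statistics with varying kernels are given in [22].

Rates have mainly been studied for one-sample U-statistics. Bentkus and Götze [1] obtain a remainder $O(n^{-1})$ when nine eigenvalues are nonzero. Liu et al. [16] prove the rate $n^{-\min(r,3)/6}$ for a fixed kernel of rank $r$ with a third moment; they also discuss upper bounds of Borovskikh and Weber in terms of truncated moments. The lower bounds in [12, 16] concern specially constructed distributions. They do not bound the error from below for a given kernel and distribution.

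For sums of independent variables, such bounds are classical. Hall [8] and Hall and Barbour [9] reverse the Berry–Esseen inequality using truncated moments, and Ibragimov [13] characterizes the distributions that attain a given polynomial rate. For non-degenerate U-statistics, Bentkus, Jing and Zhou [2] reduce the rate to that of the linear part. The MMD statistic has no linear part under the null hypothesis, and we know of no corresponding result for it.

### 1.3. Goals and results

Our main result, Theorem 3.1, is a two-sided inequality of Hall–Barbour type for the MMD statistic. It needs only a second moment of the centered kernel. It yields

- a necessary and sufficient condition for the mixture approximation along arbitrary sequences of models;
- necessary and sufficient conditions for polynomial rates of the smoothed error in a fixed model;
- the exact range of dimensions in which the approximation holds for the Gaussian kernel with no assumption on the data.

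Section 2 fixes notation and Section 3 states the main results. Section 4 estimates the mixture from the data. Section 5 treats examples, including the Gaussian kernel, and Section 6 concludes. The proofs are in Appendix A.

## 2. Hypotheses and test statistic

Let $y_{\alpha1},\dots,y_{\alpha n_\alpha}$ $(\alpha=1,2)$ be independent i.i.d. samples from Borel probability measures $P_1,P_2$ on a separable metric space. We test $H_0:P_1=P_2$ against $H_1:P_1\ne P_2$. Put $n=n_1+n_2$ and $m=n_1n_2/n$, so that $m\le\min(n_1,n_2)\le2m$. The statistic of [21] is
$$
T_n=m\Big\{\sum_{\alpha=1}^2\frac{1}{n_\alpha(n_\alpha-1)}\sum_{i\ne j}K(y_{\alpha i},y_{\alpha j})-\frac2{n_1n_2}\sum_{i,j}K(y_{1i},y_{2j})\Big\}.
$$

**Assumption 1.** $P_1=P_2=P$ and $n_1,n_2\ge2$.

Let $y,y',z,z'$ be independent with law $P$, and write
$$
\tilde K(y,y')=K(y,y')-E_zK(z,y')-E_{z'}K(y,z')+EK(z,z').
$$

**Assumption 2.** The kernel $K$ is measurable and positive semidefinite, $E|K(y,y')|<\infty$, and $0<\sigma^2=E\tilde K^2(y,y')<\infty$.

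Replacing $K$ by $\tilde K$ does not change $T_n$. The integral operator of $\tilde K$ is nonnegative and Hilbert–Schmidt (see Section A.3). Hence $\tilde K(y,y')=\sum_r\lambda_r\psi_r(y)\psi_r(y')$ in $L^2$, with $\lambda_r>0$, $\sum_r\lambda_r^2=\sigma^2$, and centered orthonormal $\psi_r$. The approximating mixture is
$$
\tilde T=\sum_r\lambda_r(A_r-1),\qquad A_r\overset{\text{i.i.d.}}{\sim}\chi_1^2 .
$$
Convergence of this series requires $\sum_r\lambda_r^2<\infty$. We do not need the stronger condition $\sum_r\lambda_r<\infty$ of [21].

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $E[X;A]=E(X1_A)$, and $d_K$ denotes the Kolmogorov distance.

## 3. Asymptotic properties

### 3.1. Exact order of the error

With $N\sim\mathcal N(0,1)$ independent of everything else, define
$$
\Delta_n=d_K(T_n,\tilde T),\qquad \Delta_n^*=d_K(T_n+\sigma N,\ \tilde T+\sigma N)\le\Delta_n .
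$$
Let $h=\tilde K(y,y')/\sigma$ and $g=g(y)=E(h^2\mid y)$, so that $Eh^2=Eg=1$. Put
$$
L_n=E\Big[g\min\Big(1,\frac gm\Big)\Big]+E\Big[h^2\min\Big(1,\frac{h^2}{m^2}\Big)\Big],\qquad
\Gamma_n=\Big(\frac{n_1-n_2}{n}\Big)^2\frac{E[h^3;|h|\le m]}{m}.
$$
The two terms of $L_n$ measure the influence of single observations and of single pairs. The term $\Gamma_n$ is a skewness caused by unequal sample sizes. We always have $1/(4m)\le L_n\le2$.

**Theorem 3.1.** *Under Assumptions 1 and 2,*
$$
c\,(L_n+|\Gamma_n|)\ \le\ \Delta_n^*+\frac1m\ \le\ C\,(L_n+|\Gamma_n|), \tag{1}
$$
$$
c\,(L_n+|\Gamma_n|)\ \le\ \Delta_n+\frac1m\ \le\ C\,L_n^{1/14}. \tag{2}
$$

For fixed $K$ and $P$, dominated convergence gives $L_n\to0$ as $\min(n_1,n_2)\to\infty$. Thus (2) contains Theorem 3.1 of [21] and its extension to arbitrary sample sizes [19].

**Remark 3.1.** The term $1/m$ cannot be dropped. Fix $n_1,n_2$, take the linear kernel on $\mathbb R^p$, and let $p\to\infty$. For standard normal data, $T_n/\sqrt p\to\mathcal N(0,2\theta^2)$, where
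$$
\theta^2=1+\frac{n_2^2}{n^2(n_1-1)}+\frac{n_1^2}{n^2(n_2-1)}.
$$
Multiply each observation by an independent scalar that equals $1$ with probability $1-1/p$ and has second moment $\theta$. The limit is unchanged, and $\tilde T/\sqrt p$ now has the same limit. So $\Delta_n\to0$, while $L_n\ge1/(4m)$.

**Remark 3.2.** The upper bound in (1) is false without smoothing. Let $K(y,y')=yy'$, let $P$ be uniform on $\{-1,1\}$, and let $n_1=n_2$. Then $L_n\asymp1/m$ and $\Gamma_n=0$. With probability at least $cm^{-1/2}$, the two sample sums coincide and have modulus less than $\sqrt{n_1}$, which forces $T_n<-1$. Since $\tilde T\ge-1$, we get $\Delta_n\ge cm^{-1/2}$.

The upper bound in (2) comes from a routine replacement argument, as in [11, 20]. We use it only for qualitative conclusions and do not claim that its exponent is optimal.

### 3.2. Necessary and sufficient conditions

In the next theorem the sample space, $K$ and $P$ may all depend on $n$.

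**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold and $m\to\infty$. Then $\Delta_n\to0$ if and only if*
$$
\sigma^{-2}E\big[\tilde K^2(y,y');\ |\tilde K(y,y')|>\varepsilon m\sigma\big]\to0\quad\text{for every }\varepsilon>0. \tag{3}
$$

**Remark 3.3.** Condition (3) holds if $E|h|^\nu=o(m^{\nu-2})$ for some $\nu>2$. By comparison, the bound of [11] for degenerate kernels needs $E|h|^\nu=o(n^{(\nu-2)/2})$, and [20, Corollary 2.6] imposes Lyapunov conditions on both $h$ and $g$. Positive semidefiniteness makes a separate condition on $g$ unnecessary.

For a fixed model we obtain an analogue of Ibragimov's criterion [13].

**Corollary 3.3.** *Fix $K$ and $P$ satisfying Assumptions 1 and 2, and let $n_1=n_2\to\infty$.*

*(a) For $0<a<1$, $\Delta_n^*=O(n^{-a})$ if and only if $\Pr(g>x)=O(x^{-1-a})$ and $\Pr(|h|>x)=O(x^{-2-a})$ as $x\to\infty$.*

*(b) $\Delta_n^*=O(n^{-1})$ if and only if $Eg^2<\infty$ and $\Pr(|h|>x)=O(x^{-3})$.*

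*These conditions are also necessary for the same rates for $\Delta_n$.*

## 4. Implementation

Gretton et al. [7] estimate the eigenvalues from the centered Gram matrix, and [21] matches three cumulants. To cover every sequence of models allowed by (3), we use the whole spectrum of the U-centered Gram matrix of Székely and Rizzo [18]. U-centering is used in [5] to estimate the variance of the MMD statistic.

Write the pooled sample as $y_1,\dots,y_n$. Let $K_{i\cdot}=\sum_{j\ne i}K(y_i,y_j)$ and $K_{\cdot\cdot}=\sum_iK_{i\cdot}$. Put $\hat K_{ii}=0$ and
$$
\hat K_{ij}=K(y_i,y_j)-\frac{K_{i\cdot}+K_{j\cdot}}{n-2}+\frac{K_{\cdot\cdot}}{(n-1)(n-2)}\qquad(i\ne j).
$$
Let $\hat\lambda_1,\dots,\hat\lambda_n$ be all eigenvalues of $\hat K/n$, including the negative ones. Let $\hat F$ be the distribution function of $\sum_r\hat\lambda_r(A_r-1)$ given the data, and let $\hat C_\gamma$ be its $(1-\gamma)$-quantile. This is a Gaussian multiplier distribution in the sense of Dehling and Mikosch [3]. It can be evaluated by numerical inversion [14], without resampling.

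**Theorem 4.1.** *Suppose that Assumptions 1 and 2 and condition (3) hold and $m\to\infty$. Then $\sup_x|\hat F(x)-\Pr(\tilde T\le x)|\to0$ in probability, and $\Pr(T_n>\hat C_\gamma)\to\gamma$ for every $\gamma\in(0,1)$.*

## 5. Examples

### 5.1. The effect of unequal sample sizes

Let $P$ be uniform on $k$ points, where $3\le k\le m^2$, and let $K(y,y')=1\{y=y'\}$. Then $h=(k-1)^{1/2}$ if $y=y'$, and $h=-(k-1)^{-1/2}$ otherwise. Hence $g=1$, $Eh^3\asymp k^{1/2}$ and $Eh^4\asymp k$. Theorem 3.1 gives
$$
\Delta_n^*+\frac1m\asymp\frac1m+\frac{k}{m^2}+\Big(\frac{n_1-n_2}n\Big)^2\frac{\sqrt k}{m}.
$$
For $m\ll k\ll m^2$, the smoothed error has order $k/m^2$ when $n_1=n_2$. It has the larger order $(k/m^2)^{1/2}$ when $n_2=2n_1$.

### 5.2. The Gaussian kernel with the median bandwidth

For a distribution $P$ on $\mathbb R^p$, let $s>0$ be a median of $\|y-y'\|$, and take $K(y,y')=\exp\{-\|y-y'\|^2/(2s^2)\}$. This is the population version of the median bandwidth used in [21]. The suprema below run over all Borel probability measures on $\mathbb R^p$ and all their positive medians.

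**Theorem 5.1.** *Under Assumption 1, for every $p\ge1$,*
$$
\sup\Delta_n^*+\frac1m\asymp\min\Big(1,\frac{\sqrt p}m\Big).
$$
*If $m\to\infty$, then $\sup\Delta_n\to0$ if and only if $p=o(m^2)$. In that case the level of the test in Section 4 tends to $\gamma$ uniformly over all these distributions.*

## 6. Concluding remarks

Up to the term $1/m$ and absolute constants, $L_n+|\Gamma_n|$ determines the smoothed error of the mixture approximation and bounds its Kolmogorov error from below. The eigenvalues enter neither statement beyond the normalization by $\sigma$.

Two questions remain. The exact order of the unsmoothed error also depends on discreteness, as Remark 3.2 shows, and we have not determined it. Also, Theorem 5.1 does not cover a bandwidth estimated from the samples being tested.

## Appendix A: Proofs

The lower bound uses the function $\cos x-1+x^2/2$, as in Feller's proof that the Lindeberg condition is necessary [4, Chapter XV]. We first expand the characteristic function when no observation has a large influence, by iterating Lindeberg's replacement. Positive semidefiniteness makes all real leading terms nonnegative. We then remove influential observations by a conditional expectation, and convexity shows that their contribution has the same sign.

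### A.1. Elementary inequalities

Put
$$
\omega(x)=\min(x^2,x^4),\quad u(x)=\cos x-1+\frac{x^2}2,\quad v(x)=x-\sin x,\quad e_k(x)=e^{\mathrm ix}-\sum_{l<k}\frac{(\mathrm ix)^l}{l!}.
$$
Then $e_3=u-\mathrm iv$ and $0\le u\le\omega$. We use the following inequalities without comment:
$$
\omega(x+x')\le16\{\omega(x)+\omega(x')\},\qquad \sum_k\omega(a_k)\le\omega\Big(\big(\textstyle\sum_ka_k^2\big)^{1/2}\Big),
$$
$$
\min(s^2,s^4)\,\omega(x)\le\omega(sx)\le\max(s^2,s^4)\,\omega(x),
$$
$$
|e_1(x)|\le|x|,\qquad |e_1|^4+|e_2|^2\le C\omega,\qquad |e_3(x)|\le|x|\,\omega(x)^{1/2}.
$$

Since $E[X^2;X^2\ge EX^2/2]\ge EX^2/2$, we have
$$
E\omega(X)\ge\omega(\|X\|_2)/4. \tag{4}
$$
Taking $X=(g/m)^{1/2}$ gives $L_n\ge1/(4m)$.

If $V,D\in L^2$, $E(D\mid V)=0$ and $|F''|\le1$, Taylor's formula gives
$$
|EF(V+D)-EF(V)|\le ED^2/2. \tag{5}
$$

A polynomial $Q$ of degree at most two in a Gaussian vector satisfies $\|Q\|_4\le3\|Q\|_2$ [15, Theorem 5.10]. If $N_1^2,N_2^2$ are nonnegative quadratic forms in a centered Gaussian vector, with $N_1,N_2\ge0$, diagonalization and Minkowski's inequality give $\|N_l\|_8\le C\|N_l\|_2$. By Hölder's inequality,
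$$
E[N_1^k\,\omega(N_2)]\le C\|N_1\|_2^k\,\omega(\|N_2\|_2)\qquad(0\le k\le4). \tag{6}
$$

**Lemma A.1.** *(a) For all real $a,x$, we have $u(a+x)-u(a)-u'(a)x\ge c\,\omega(x)$. In particular $u\asymp\omega$.*

*(b) Let $(\alpha_k,\beta_k)$ be finitely many independent, centered, square integrable pairs. Put $A=\sum\alpha_k$, $B=\sum\beta_k$, $a^2=EA^2$, $b^2=EB^2$, and*
$$
M=a^4+\sum_kE\omega(\alpha_k),\qquad J=\sum_kE\beta_k^2\omega(\alpha_k).
$$
*Then $E\omega(A)\le CM$ and $E[B^2\omega(A)]\le C(b^2M+J)$.*

*Proof.* (a) Let $\vartheta$ be the characteristic function of the density $2(1-s)$ on $[0,1]$. The left side equals
$$
x^2\int_0^1(1-s)\{1-\cos(a+sx)\}\,ds\ge\tfrac12x^2(1-|\vartheta(x)|)\ge cx^2\min(1,x^2).
$$

(b) With $\vartheta_k=Ee^{\mathrm i\alpha_k}$,
$$
\Big|\prod_k\vartheta_k-1-\sum_k(\vartheta_k-1)\Big|\le\sum_{k<l}|\vartheta_k-1||\vartheta_l-1|\le a^4/8.
$$
Taking real parts gives $Eu(A)\le\sum_kEu(\alpha_k)+a^4/8$, which proves the first bound.

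For the second, assume $J<\infty$ and expand $B^2$ in $E[B^2u(A)]$. Since $u(A)\le C\{\omega(A-\alpha_k)+\omega(\alpha_k)\}$, the diagonal terms total at most $C(b^2M+J)$.

For $k\ne l$, put $A_0=A-\alpha_k-\alpha_l$. Because $\beta_k,\beta_l$ are centered, we may replace $u(A)$ in $E[\beta_k\beta_lu(A)]$ by
$$
u(A)-u(A_0+\alpha_k)-u(A_0+\alpha_l)+u(A_0).
$$
As $0\le u''(x)\le2\min(1,x^2)$, this has modulus at most $C|\alpha_k\alpha_l|\{A_0^2+\omega(\alpha_k)^{1/2}+\omega(\alpha_l)^{1/2}\}$. Moreover,
$$
\sum_kE|\alpha_k\beta_k|\le ab,\qquad \sum_kE|\alpha_k\beta_k|\omega(\alpha_k)^{1/2}\le aJ^{1/2}.
$$
By independence, the off-diagonal terms total at most $C(a^4b^2+a^2bJ^{1/2})\le C(b^2M+J)$. $\square$

### A.2. Quadratic statistics of independent vectors

Let $\xi_1,\dots,\xi_n$ be centered vectors in $\mathbb R^q$ with covariance matrices $\Sigma_i$. Let $\bar\xi_i$ be copies of them and let $\zeta_i\sim\mathcal N(0,\Sigma_i)$, all $3n$ vectors being independent. Put $\Sigma=\sum_i\Sigma_i$ and
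$$
W(\xi)=\sum_{i<j}\langle\xi_i,\xi_j\rangle,\qquad\varphi_\xi=Ee^{\mathrm iW(\xi)},\qquad\varphi_\zeta=Ee^{\mathrm iW(\zeta)}.
$$
For $x\in\mathbb R^q$, define
$$
\rho^2(x)=\sum_kE\langle x,\bar\xi_k\rangle^2,\qquad \Lambda(x)=\omega(\rho(x))+\sum_kE\omega(\langle x,\bar\xi_k\rangle).
$$
Finally, put
$$
\tau^2=\sum_iE\rho^2(\xi_i),\quad \mathcal L=\sum_iE\Lambda(\xi_i),\quad \mathcal G=\sum_{i<j}Ev(\langle\xi_i,\xi_j\rangle),\quad \mathcal R=\varphi_\xi-\varphi_\zeta(1-\mathrm i\mathcal G).
$$
Thus $\rho(x)=\langle x,\Sigma x\rangle^{1/2}$ is a seminorm, and $\tau=\|\Sigma\|_F$ is the Frobenius norm. By the Cauchy–Schwarz inequality,
$$
\sum_{i<j}|Ev(\langle\xi_i,\xi_j\rangle)|\le\min(\tau^2,\tau\mathcal L^{1/2}). \tag{7}
$$

A *hybrid* is a sequence $\eta$ with $\eta_k=\xi_k$ for $k$ in some set $I$, and $\eta_k=\zeta_k$ otherwise. We write $\Phi(I)=Ee^{\mathrm iW(\eta)}$. The summands of $W(\eta)$ are centered and uncorrelated, so every partial sum has $L^2$ norm at most $\tau$.

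**Lemma A.2.** *The following statements hold. They remain true if $\langle\cdot,\cdot\rangle$ is any symmetric bilinear form.*

*(a) $\sum_kE\omega(\langle x,\zeta_k\rangle)\le3\Lambda(x)$. If $Z$ is a partial sum of a hybrid, then $E\omega(\langle x,Z\rangle)\le C\Lambda(x)$.*

*(b) $\sum_iE[\rho^k(\zeta_i)\Lambda(\zeta_i)]\le C\tau^k\mathcal L$ for $0\le k\le4$.*

*(c) $|\Phi(I)-\varphi_\zeta|\le C\tau\mathcal L^{1/2}$ for every $I$.*

*Proof.* (a) A centered normal variable $X$ satisfies $E\omega(X)\le3\omega(\|X\|_2)$. Summing gives the first claim. The second follows from $\omega(t)\le t^2$ if $\rho(x)>1$, and from Lemma A.1(b) otherwise.

(b) By (6) and (4), $E[\rho^k(\zeta_i)\omega(\rho(\zeta_i))]\le C\tau^kE\omega(\rho(\xi_i))$. By (6) again,
$$
\sum_iE[\rho^k(\zeta_i)\omega(\langle\zeta_i,x\rangle)]\le C\tau^k\omega(\rho(x)).
$$
Put $x=\bar\xi_j$, take expectations and sum over $j$.

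(c) Write $W(\eta)=U+\langle\eta_j,Z\rangle$, with $(U,Z)$ independent of $\eta_j$. The first two moments of $\xi_j$ and $\zeta_j$ agree. Exchanging them therefore changes the expectation by at most
$$
\sum_{x\in\{\xi_j,\zeta_j\}}E|e_3(\langle x,Z\rangle)|\le C\sum_{x\in\{\xi_j,\zeta_j\}}\{E\rho^2(x)\,E\Lambda(x)\}^{1/2}.
$$
Sum over $j$ and use the Cauchy–Schwarz inequality and (b). $\square$

**Lemma A.3.** *Let $0<b_j\le1/m$, $\sum_jb_j=1$ and $\epsilon>0$. Suppose that, for all $i,j$,*
$$
\|\Sigma_j\|_F\le\epsilon b_j,\qquad\langle\xi_i,\Sigma_j\xi_i\rangle\le\epsilon^2b_j\quad\text{a.s.} \tag{8}
$$
*Write $\lesssim$ for inequality up to a factor $C(1+\epsilon)^C$. There is a real number $\mathcal B$ with $c\mathcal L\le\mathcal B\lesssim\mathcal L$ such that*
$$
|\mathcal R-\mathcal B|\lesssim\epsilon\mathcal L+\epsilon^2/m .
$$

*Proof.* Call a quantity *negligible* if its modulus is $\lesssim\epsilon\mathcal L+\epsilon^2/m$. By (8),
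$$
\tau\le\epsilon,\qquad\rho(\xi_i)\le\epsilon,\qquad E\rho^2(\xi_i)\le\epsilon^2b_i,\qquad\sum_iE\langle\xi_i,\bar\xi_i\rangle^2=\sum_i\|\Sigma_i\|_F^2\le\epsilon^2/m. \tag{9}
$$
Let $\mathcal V$ be the list of the $2n$ vectors $\xi_i,\zeta_i$. Since $\rho^4\le(1+\rho^2)\Lambda$, Lemma A.2(b) and (9) give
$$
\sum_{x\in\mathcal V}E\big[\rho^k(x)\{\Lambda(x)+\rho^4(x)\}\big]\lesssim\epsilon^k\mathcal L\qquad(k=0,1,2). \tag{10}
$$

*Step 1: the leading term.* Let $u_*(s)=Eu(sN)=e^{-s^2/2}-1+s^2/2\asymp\omega(s)$. Define
$$
\mathcal B=\sum_iEu_*(\rho(\xi_i))+\frac12\sum_{i,j}Eu(\langle\xi_i,\bar\xi_j\rangle)+\frac14\mathcal T,
$$
where
$$
\mathcal T=\sum_{i,j}E\big[\langle\xi_i,\bar\xi_j\rangle^2\langle\xi_i,\Sigma\bar\xi_j\rangle\big]=\Big\|\sum_iE(\xi_i\otimes\xi_i\otimes\Sigma^{1/2}\xi_i)\Big\|^2\ge0 .
$$
The inequality $2|\langle x,\Sigma x'\rangle|\le\rho^2(x)+\rho^2(x')$ gives $\mathcal T\le\sum_iE\rho^4(\xi_i)$. Hence $c\mathcal L\le\mathcal B\lesssim\mathcal L$.

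Write $[k]=\{1,\dots,k\}$. Telescoping twice gives
$$
\varphi_\xi-\varphi_\zeta=\sum_j\{\Phi(\{j\})-\Phi(\emptyset)\}+\sum_{i<j}D_{ij}, \tag{11}
$$
where, with $I=[i-1]$,
$$
D_{ij}=\Phi(I\cup\{i,j\})-\Phi(I\cup\{i\})-\Phi(I\cup\{j\})+\Phi(I).
$$

*Step 2: single replacements.* Fix $j$. Let $Z=\sum_{k\ne j}\zeta_k$, and let $U$ be the part of $W(\zeta)$ not involving $\zeta_j$. The pairs $(U,Z)$ and $(U,-Z)$ have the same law, and $\xi_j,\zeta_j$ have the same covariance. Therefore
$$
\Phi(\{j\})-\Phi(\emptyset)=E\big[e^{\mathrm iU}\{u(\langle\xi_j,Z\rangle)-u(\langle\zeta_j,Z\rangle)\}\big].
$$
The $\zeta_j$ term has modulus at most $E\langle\zeta_j,Z\rangle^4\le9\epsilon^4b_j^2$. For fixed $x$,
$$
E[|e^{\mathrm iU}-1|\,u(\langle x,Z\rangle)]\le\epsilon\|u(\langle x,Z\rangle)\|_2\le C\epsilon\,\omega(\rho(x)).
$$
Also, $u_*(s)$ is $\frac12$-Lipschitz as a function of $s^2$, so
$$
|Eu(\langle x,Z\rangle)-u_*(\rho(x))|\le\langle x,\Sigma_jx\rangle/2.
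$$
By (9), the first sum in (11) equals $\sum_jEu_*(\rho(\xi_j))$ up to a negligible error.

*Step 3: decomposition of the double replacements.* Fix $i<j$. For $k\ne i,j$, let $\eta_k=\xi_k$ if $k<i$, and $\eta_k=\zeta_k$ otherwise. Let $Z$ be the sum of these vectors and $U$ the sum of their pairwise inner products. For $x\in\{\xi_i,\zeta_i\}$ and $x'\in\{\xi_j,\zeta_j\}$, put
$$
X=\langle x,x'\rangle,\qquad R=\langle x,Z\rangle,\qquad R'=\langle x',Z\rangle.
$$
Then $D_{ij}$ is the signed sum of $Ee^{\mathrm i(U+R+R'+X)}$ over the four choices of $(x,x')$. This signed sum annihilates every integrable term that is a polynomial of degree at most two in $x$, or in $x'$.

Write $e^{\mathrm iX}=\sum_{l=0}^2(\mathrm iX)^l/l!+e_3(X)$. In the $l$th term, remove the Taylor polynomial of degree $2-l$ first from $e^{\mathrm iR}$ and then from $e^{\mathrm iR'}$. The removed terms are of the polynomial type just described. They are dominated by $C(1+X^2+R^2+R'^2+R^2R'^2)$, which is integrable because $ER^2R'^2\le E\rho^4(Z)<\infty$. Hence $D_{ij}$ is the signed sum of $I_0+\mathrm iI_1-\frac12I_2+I_3$, where
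$$
I_l=E[e^{\mathrm iU}X^le_{3-l}(R)e_{3-l}(R')]\quad(l=0,1,2),\qquad I_3=E[e_3(X)e^{\mathrm i(U+R+R')}].
$$

Let $\sum^*$ denote summation over $i<j$ and the four choices. Abbreviate $\rho=\rho(x)$, $\rho'=\rho(x')$, $\Lambda=\Lambda(x)$ and $\Lambda'=\Lambda(x')$. We have $\sum^*EX^2\le2\epsilon^2$ and, for every function $F\ge0$,
$$
\sum\nolimits^*E[X^2\{F(x)+F(x')\}]\le2\sum_{x\in\mathcal V}E[\rho^2(x)F(x)]. \tag{12}
$$

*Step 4: $I_0$ and $I_1$ are negligible.* We have $|e_3(R)e_3(R')|\le R'^2\omega(R)+R^2\omega(R')$. Lemma A.1(b), applied conditionally on $x,x'$, gives
$$
E[R'^2\omega(R)]\le C\,E\rho'^2\,E(\rho^4+\Lambda)+C\sum_{k\ne i,j}E[\langle x',\eta_k\rangle^2\omega(\langle x,\eta_k\rangle)].
$$
By (10), the first term has $\sum^*$-sum $\lesssim\epsilon^2\mathcal L$. For the second, enlarge the sum to all triples $(x,x',\eta)$ in $\mathcal V$ with distinct indices, and condition on $\eta$. By Lemma A.2(a), the result is at most
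$$
C\sum_{\eta\in\mathcal V}E[\rho^2(\eta)\Lambda(\eta)]\lesssim\epsilon^2\mathcal L.
$$
The term $R^2\omega(R')$ is symmetric, so $\sum^*|I_0|$ is negligible.

Next, $|I_1|\le CE[|X|(\Lambda\Lambda')^{1/2}]$ by Lemma A.2(a). Since $x,x'$ are independent,
$$
\sum\nolimits^*|I_1|\le C\Big(\sum\nolimits^*EX^2\Big)^{1/2}\Big(\sum\nolimits^*E\Lambda\,E\Lambda'\Big)^{1/2}\lesssim\epsilon\mathcal L .
$$

*Step 5: the term $I_2$.* We use the identity
$$
e^{\mathrm iU}e_1(R)e_1(R')+RR'=(e^{\mathrm iU}-1)e_1(R)e_1(R')+e_2(R)e_1(R')+\mathrm iRe_2(R').
$$
Given $x,x'$, Hölder's inequality and Lemma A.2(a) bound the expected modulus of the right side by
$$
C\{\epsilon(\Lambda\Lambda')^{1/4}+\Lambda^{1/2}\rho'+\rho\Lambda'^{1/2}\}\le C\{F(x)+F(x')\},\qquad F=\epsilon\Lambda^{1/2}+\epsilon^{-1}\Lambda+\epsilon\rho^2.
$$
By (12), (10) and $\rho^2\Lambda^{1/2}\le\rho^4+\Lambda$, we may therefore replace $-\frac12I_2$ by
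$$
\tfrac12E[X^2RR']=\tfrac12E[X^2\langle x,(\Sigma-\Sigma_i-\Sigma_j)x'\rangle]
$$
at negligible total cost.

The last integrand is odd in each of $x,x'$, so only the choice $(\xi_i,\xi_j)$ contributes. For this choice, $|\langle\xi_i,(\Sigma_i+\Sigma_j)\xi_j\rangle|\le2\epsilon^2/m$ by (8). The diagonal terms of $\mathcal T$ total at most $\epsilon^4/m$ by (9). Thus the terms $-\frac12I_2$ contribute $\mathcal T/4$, up to a negligible error.

*Step 6: the term $I_3$.* Given $x,x'$, the variable $Y=R+R'$ is centered. Hence, conditionally on $x,x'$,
$$
|Ee^{\mathrm i(U+Y)}-Ee^{\mathrm iU}|=|E[(e^{\mathrm iU}-1)\mathrm iY]+E[e^{\mathrm iU}e_2(Y)]|\le\rho(\epsilon+\rho)+\rho'(\epsilon+\rho').
$$
Since $|e_3(X)|\rho\le\omega(X)+X^2\rho^2$, replacing $I_3$ by $Ee_3(X)\,Ee^{\mathrm iU}$ costs in total at most
$$
C\sum_{x\in\mathcal V}E[(\epsilon+\rho)(\Lambda+\rho^4)]\lesssim\epsilon\mathcal L.
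$$

If $x$ or $x'$ is Gaussian, then $Ev(X)=0$, and $Eu(X)\le EX^4\le9\epsilon^4b_ib_j/m$ by (8). These choices are negligible.

For the choice $(\xi_i,\xi_j)$, use $|Ee^{\mathrm iU}-1|\le\epsilon$ in the part containing $u$. In the part containing $v$, use (7) together with
$$
|Ee^{\mathrm iU}-\varphi_\zeta|\le|Ee^{\mathrm iU}-\Phi([i-1])|+|\Phi([i-1])-\varphi_\zeta|\le\epsilon^2/m+C\epsilon\mathcal L^{1/2},
$$
which follows from (5) and Lemma A.2(c). Up to a negligible error, the terms $I_3$ thus contribute
$$
\sum_{i<j}Eu(\langle\xi_i,\xi_j\rangle)-\mathrm i\varphi_\zeta\mathcal G.
$$
The diagonal terms in the second sum defining $\mathcal B$ are negligible by (9). Inserting Steps 2–6 into (11) proves the lemma. $\square$

We now remove the boundedness condition.

**Lemma A.4.** *Suppose that $\Sigma_i=b_i\Sigma\ne0$ with $0<b_i\le\min(1/2,1/m)$. Put $\ell(\epsilon)=\sum_iE[\rho^2(\xi_i);\rho(\xi_i)>\epsilon]$.*

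*(a) For $\epsilon\ge\tau$, $\ |\mathcal R|\le C(1+\epsilon)^C\{\mathcal L+\ell(\epsilon)+\epsilon^2/m\}$.*

*(b) There is an absolute constant $\tau_0>0$ such that, if $\tau\le\tau_0$,*
$$
\operatorname{Re}\{(\varphi_\xi-\varphi_\zeta)\overline{\varphi_\zeta}\}\ge c\mathcal L-C/m.
$$

*Proof. Step 1: truncation by conditioning.* Fix $\epsilon\ge\tau$. Let $O_i=\{\rho(\xi_i)>\epsilon\}$, $\ell_i=E[\rho^2(\xi_i);O_i]$ and $\ell=\sum_i\ell_i$. The number $\pi_i=2\ell_i/\epsilon^2$ is at most $2b_i\le1$.

Let $H_i$ be the union of $O_i$ and an independent event of probability $\pi_i$, these events being independent over $i$. Then $\pi_i\le\Pr(H_i)\le3\ell_i/\epsilon^2$. Define
$$
\xi_i^\circ=E(\xi_i\mid 1_{H_i},\ \xi_i1_{H_i^c}).
$$
Off $H_i$ we have $\xi_i^\circ=\xi_i$. Since $E\xi_i=0$, we have $E[\xi_i;H_i]=(1-\pi_i)E[\xi_i;O_i]$, and this vector has seminorm at most $\ell_i/\epsilon$. So $\rho(\xi_i^\circ)\le\epsilon/2$ almost surely on $H_i$.

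Mark all quantities built from $\xi^\circ$ by a circle. Since $0\preceq\Sigma_i^\circ\preceq b_i\Sigma$ and $\rho(\xi_i^\circ)\le\epsilon$, the vectors $\xi_i^\circ$ satisfy (8).

Put $d_i=E\rho^2(\xi_i-\xi_i^\circ)=\operatorname{tr}\{\Sigma(\Sigma_i-\Sigma_i^\circ)\}$. On $O_i$ we have $\rho(\xi_i-\xi_i^\circ)\ge\rho(\xi_i)/2$. Also $d_i\le E[\rho^2(\xi_i);H_i]\le\ell_i+\epsilon^2\pi_i$. Hence $\ell_i/4\le d_i\le3\ell_i$. Moreover,
$$
E(\langle\xi_i,\bar\xi_j\rangle-\langle\xi_i^\circ,\bar\xi_j^\circ\rangle)^2=\operatorname{tr}(\Sigma_i\Sigma_j)-\operatorname{tr}(\Sigma_i^\circ\Sigma_j^\circ)\in\big[\max(b_jd_i,b_id_j),\ b_jd_i+b_id_j\big]. \tag{13}
$$
Let $D=W(\xi)-W(\xi^\circ)$. Summing (13) over $i<j$ and using $b_i\le1/2$, we obtain
$$
E(D\mid\xi^\circ)=0,\qquad \ell/16\le ED^2\le3\ell,\qquad\Pr(D\ne0)\le3\ell/\epsilon^2. \tag{14}
$$
Realize $\zeta_i$ as $\zeta_i^\circ$ plus an independent centered Gaussian vector. Then $D_G=W(\zeta)-W(\zeta^\circ)$ satisfies $E(D_G\mid\zeta^\circ)=0$ and $ED_G^2=ED^2$.

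*Step 2: comparison.* By (5), (13) and (14),
$$
|\varphi_\xi-\varphi_\xi^\circ|+|\varphi_\zeta-\varphi_\zeta^\circ|+|\mathcal G-\mathcal G^\circ|\le C\ell. \tag{15}
$$
We also have
$$
\mathcal L^\circ\le C\mathcal L,\qquad\mathcal L\le C(\mathcal L^\circ+\ell). \tag{16}
$$
The first inequality follows from Jensen's inequality, because $u\asymp\omega$, the functions $u$ and $u(\rho(\cdot))$ are convex, and $\rho^\circ\le\rho$. For the second, use $\omega(a+x)\le16\{\omega(a)+x^2\}$, (13), and
$$
\rho(\xi_i)\le\rho^\circ(\xi_i^\circ)+\langle\xi_i^\circ,(\Sigma-\Sigma^\circ)\xi_i^\circ\rangle^{1/2}+\rho(\xi_i-\xi_i^\circ).
$$
For each of the last two terms, the second moments sum to at most $\sum_id_i\le3\ell$.

Part (a) now follows from Lemma A.3 applied to $\xi^\circ$, together with (7), (15) and (16).

*Step 3: the sign of the truncation error.* Let $\epsilon\le1$. By (14),
$$
E[D^2;|D|\le\epsilon/10]\le3\ell/100<\ell/32,
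$$
so $E\omega(D)\ge\epsilon^2\ell/3200$. Lemma A.1(a) and $E(D\mid\xi^\circ)=0$ give
$$
Eu(W(\xi))-Eu(W(\xi^\circ))\ge c\epsilon^2\ell. \tag{17}
$$
On the Gaussian side, $u''(x)\le x^2/2$. The fourth-moment bound for Gaussian polynomials and $\ell\le\tau^2$ give
$$
Eu(W(\zeta))-Eu(W(\zeta^\circ))\le CE[D_G^2\{W(\zeta^\circ)^2+D_G^2\}]\le C\tau^2\ell. \tag{18}
$$
Since $W(\xi)$ and $W(\zeta)$ have the same second moment,
$$
\operatorname{Re}\mathcal R=Eu(W(\xi))-Eu(W(\zeta))-\mathcal G\operatorname{Im}\varphi_\zeta.
$$
The same identity holds with circles. Each of $|\mathcal G|$, $|\mathcal G^\circ|$, $|\varphi_\zeta-1|$ and $|\varphi_\zeta^\circ-1|$ is at most $\tau^2$. Thus (15), (17), (18) and Lemma A.3 yield
$$
\operatorname{Re}\mathcal R\ge\operatorname{Re}\mathcal R^\circ+(c\epsilon^2-C\tau^2)\ell\ge(c-C\epsilon)\mathcal L^\circ+(c\epsilon^2-C\tau^2)\ell-C/m.
$$

Fix a sufficiently small absolute $\epsilon$, and then a sufficiently small $\tau_0\le\epsilon$. By (16), $\operatorname{Re}\mathcal R\ge c\mathcal L-C/m$ for $\tau\le\tau_0$. For this $\epsilon$ we have $\ell\le\mathcal L/\epsilon^2$, so (a) gives $|\mathcal R|\le C(\mathcal L+1/m)$. Finally,
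$$
\operatorname{Re}\{(\varphi_\xi-\varphi_\zeta)\overline{\varphi_\zeta}\}=\operatorname{Re}(\mathcal R\,\overline{\varphi_\zeta})\ge\operatorname{Re}\mathcal R-\tau^2|\mathcal R|.
$$
Decreasing $\tau_0$ proves (b). $\square$

### A.3. The characteristic function of the MMD statistic

We first verify the nonnegativity asserted in Section 2. Let $F$ be bounded and supported on a set on which $K(x,x)$ is bounded. For i.i.d. $z_i\sim P$, take expectations in
$$
k^{-2}\sum_{i,j\le k}F(z_i)F(z_j)K(z_i,z_j)\ge0
$$
and let $k\to\infty$. This gives $E[F(y)F(y')K(y,y')]\ge0$. Dominated convergence extends the inequality to all bounded $F$. Applying it to $F-EF$ shows that the operator of $\tilde K$ is nonnegative on bounded functions, and hence on $L^2(P)$.

Let $f_n$ and $f$ be the characteristic functions of $T_n/\sigma$ and $\tilde T/\sigma$, and put $t_0=\tau_0/2$.

**Lemma A.5.** *Under Assumptions 1 and 2, for $t>0$,*
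$$
|f_n(t)-f(t)|\le C(t+t^3)L_n^{1/2}, \tag{19}
$$
$$
\big|f_n(t)-f(t)\big(1-\tfrac23\mathrm it^3\Gamma_n\big)\big|\le Ct(1+t)^CL_n. \tag{20}
$$
*For $t_0/2\le t\le t_0$,*
$$
\operatorname{Re}\big[\{f_n(t)-f(t)\}\overline{f(t)}\big]\ge cL_n-C/m. \tag{21}
$$

*Proof.* In the pooled sample, put $w_i=\sqrt m/n_1$ on the first group and $w_i=-\sqrt m/n_2$ on the second. Let $b_i=w_i^2$. Then
$$
\sum_ib_i=1,\qquad b_i\le\min(1/2,1/m),\qquad\sum_iw_i^3=\frac{n_2-n_1}{n\sqrt m}.
$$
Let $W_0=\sum_{i\ne j}w_iw_jh(y_i,y_j)$. Multiplying its terms within group $\alpha$ by $n_\alpha/(n_\alpha-1)$ gives $T_n/\sigma$. Hence $\|T_n/\sigma-W_0\|_2\le C/m$.

Suppose first that the rank $q$ is finite. Put
$$
\Psi(y)=\big((\lambda_r/\sigma)^{1/2}\psi_r(y)\big)_{r\le q},\qquad \xi_i=\sqrt{2t}\,w_i\Psi(y_i).
$$
Then
$$
W(\xi)=tW_0,\quad\Sigma_i=b_i\Sigma,\quad\tau=2t,\quad\rho^2(\xi_i)=4t^2b_ig(y_i),\quad|f_n(t)-\varphi_\xi|\le Ct/m.
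$$
On the smaller group, $b_i\ge1/(4m)$ and the $b_i$ sum to at least $1/2$. Together with $b_i\le1/m$ for all $i$, this gives
$$
c\min(t^2,t^4)L_n\le\mathcal L\le C(t^2+t^4)L_n,\qquad\ell(\tau)\le4t^2E[g;g>m]\le4t^2L_n. \tag{22}
$$

Let $Z=\sum_i\zeta_i$ and $V=\frac12\sum_i(\|\zeta_i\|^2-\operatorname{tr}\Sigma_i)$. Then $W(\zeta)=\frac12(\|Z\|^2-\operatorname{tr}\Sigma)-V$, and the first term has the law of $t\tilde T/\sigma$. The vectors $\zeta_i-b_iZ$ are independent of $Z$, so
$$
E(V\mid Z)=\tfrac12\Big(\sum_ib_i^2\Big)(\|Z\|^2-\operatorname{tr}\Sigma),\qquad EV^2=\tfrac12\tau^2\sum_ib_i^2.
$$
Consequently,
$$
|\varphi_\zeta-f(t)|\le E|E(V\mid Z)|+\tfrac12EV^2\le C(t+t^2)\sum_ib_i^2\le C(t+t^2)/m. \tag{23}
$$

Recall that $1/(4m)\le L_n\le2$. Lemma A.2(c) now gives (19), and Lemma A.4(b) gives (21). Lemma A.4(a) with $\epsilon=\tau$ gives
$$
|f_n(t)-f(t)(1-\mathrm i\mathcal G)|\le Ct(1+t)^CL_n,\qquad\mathcal G=\sum_{i<j}Ev(2tw_iw_jh). \tag{24}
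$$

For infinite rank, apply these bounds to the normalized partial sums $h_q$ of the spectral expansion, and let $q\to\infty$ with $n_1,n_2$ fixed. We have $h_q\to h$ in $L^2$, so $h_q^2\to h^2$ and $g_q\to g$ in $L^1$. The functions $v$ and $x\mapsto x\min(1,x)$, $x\ge0$, are Lipschitz. Thus every term in (19), (21) and (24) converges, and these bounds hold in general.

It remains to evaluate $\mathcal G$. Use $|v(x)-x^3/6|\le x^4/24$ on $\{|h|\le m\}$, and $|v(x)|\le x^2/2$ elsewhere. This gives
$$
\Big|\mathcal G-\tfrac23t^3E[h^3;|h|\le m]\Big\{\Big(\sum_iw_i^3\Big)^2-\sum_iw_i^6\Big\}\Big|\le C(t^2+t^4)L_n.
$$
Since $\sum_iw_i^6\le m^{-2}$ and $|E[h^3;|h|\le m]|\le m$, we obtain $|\mathcal G-\frac23t^3\Gamma_n|\le C(t^2+t^4)L_n$. This proves (20). $\square$

### A.4. Proofs of the results in Sections 3–5

**Proof of Theorem 3.1.** From $|f(t)|=\prod_r(1+4t^2\lambda_r^2/\sigma^2)^{-1/4}$ we get
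$$
e^{-t^2}\le|f(t)|\le(1+4t^2)^{-1/4}. \tag{25}
$$

*Upper bounds.* Fourier inversion and (20) give
$$
\Delta_n^*\le\frac1\pi\int_0^\infty|f_n(t)-f(t)|\,e^{-t^2/2}\frac{dt}t\le C(L_n+|\Gamma_n|).
$$
The smoothing inequality and Esseen's concentration inequality [17, Theorem 5.1 and Lemma 1.16] show that, for any variable $V$ with characteristic function $f_V$ and any $M>0$,
$$
d_K(V,\tilde T/\sigma)\le C\int_0^M|f_V(t)-f(t)|\frac{dt}t+\frac CM\int_0^M|f(t)|\,dt. \tag{26}
$$
By (25), the last term is at most $CM^{-1/2}$. Taking $M=L_n^{-1/7}$ and using (19) gives $\Delta_n\le CL_n^{1/14}$. Since $1/m\le4L_n\le8$, both upper bounds follow.

*Lower bounds.* Let $\tilde T'$ be an independent copy of $\tilde T$. Let $H$ be the difference of the distribution functions of $(T_n-\tilde T')/\sigma+N$ and $(\tilde T-\tilde T')/\sigma+N$. Then $H$ is integrable, $|H|\le\Delta_n^*$, and
$$
\{f_n(t)-f(t)\}\overline{f(t)}\,e^{-t^2/2}=-\mathrm it\int e^{\mathrm itx}H(x)\,dx.
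$$
Fix a smooth probability density $\kappa$ supported in $[t_0/2,t_0]$, and put
$$
J=\int\{f_n(t)-f(t)\}\overline{f(t)}\,\kappa(t)\,dt.
$$
The Fourier transform of $te^{t^2/2}\kappa(t)$ is a fixed integrable function. By Fubini's theorem, $|J|\le C\Delta_n^*$.

By (21), $\operatorname{Re}J\ge cL_n-C/m$, so $L_n\le C(\Delta_n^*+1/m)$. By (20),
$$
\Big|J+\tfrac23\mathrm i\,\Gamma_n\int t^3|f(t)|^2\kappa(t)\,dt\Big|\le CL_n .
$$
The integral is at least $c$ by (25). Hence $|\Gamma_n|\le C(\Delta_n^*+L_n)\le C(\Delta_n^*+1/m)$. This proves the lower bound in (1), and $\Delta_n^*\le\Delta_n$ gives the one in (2). $\square$

**Proof of Theorem 3.2.** By (2), $\Delta_n\to0$ if and only if $L_n\to0$. Since $Eg=Eh^2=1$, the latter is equivalent to (3) together with
$$
E[g;g>\varepsilon m]\to0\quad\text{for every }\varepsilon>0. \tag{27}
$$
It remains to show that (3) implies (27).

The bilinear form $(F,G)\mapsto E[h^2F(y)G(y')]$ is nonnegative on bounded functions. For finite rank this follows from $h^2=\langle\Psi(y)^{\otimes2},\Psi(y')^{\otimes2}\rangle$, and in general from $h_q^2\to h^2$ in $L^1$.

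Let $A=\{g>\varepsilon m\}$ and $a=E[g;A]$, so that $P(A)\le a/(\varepsilon m)$. Apply the Cauchy–Schwarz inequality for this form to $1_A$ and $1$:
$$
a^2\le E[h^2;\ y,y'\in A]\le(\varepsilon m/2)^2P(A)^2+E[h^2;|h|>\varepsilon m/2].
$$
The first term on the right is at most $a^2/4$. Thus $a^2\le\frac43E[h^2;|h|>\varepsilon m/2]\to0$. $\square$

**Proof of Corollary 3.3.** Here $\Gamma_n=0$ and $m=n/4$. By (1), for $0<a\le1$ we have $\Delta_n^*=O(n^{-a})$ exactly when $L_n=O(m^{-a})$.

Necessity follows from
$$
L_n\ge m\Pr(g>m)+m^2\Pr(|h|>m),\qquad mL_n\ge E[g\min(m,g)]\uparrow Eg^2.
$$
Sufficiency follows from
$$
L_n\le2\int_0^\infty\min\Big(1,\frac xm\Big)\Pr(g>x)\,dx+4\int_0^\infty x\min\Big(1,\frac{x^2}{m^2}\Big)\Pr(|h|>x)\,dx.
$$
The last assertion holds because $\Delta_n^*\le\Delta_n$. $\square$

**Proof of Theorem 4.1.** The array $(\hat K_{ij})_{i<j}$ is the orthogonal projection of $(K(y_i,y_j))_{i<j}$ onto the orthogonal complement of the $n$-dimensional space of arrays $(a_i+a_j)_{i<j}$. It is therefore unchanged when $K$ is replaced by $\tilde K$. The variables $h(y_i,y_j)$, $i<j$, are orthonormal, so
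$$
E\sum_{i<j}\{\hat K_{ij}/\sigma-h(y_i,y_j)\}^2=n.
$$

Let $N_i,N_i'$ be independent standard normal variables. Since $\operatorname{tr}\hat K=0$, the function $\hat F$ is the conditional distribution function of $\hat T=n^{-1}\sum_{i\ne j}N_iN_j\hat K_{ij}$. Put $\hat T_0=n^{-1}\sum_{i\ne j}N_iN_jh(y_i,y_j)$. The preceding identity gives $E(\hat T/\sigma-\hat T_0)^2=4/n$.

Let $\hat f$ be the conditional characteristic function of $\hat T_0$. Following Hoeffding's device of two independent randomizations [10], we compute its first two moments. As in Lemma A.5, it suffices to treat finite rank.

For $E\hat f(t)$, apply Lemma A.2(c) to $\xi_i=(2t/n)^{1/2}N_i\Psi(y_i)$. For $E|\hat f(t)|^2$, apply it to
$$
\xi_i=(2t/n)^{1/2}\big(N_i\Psi(y_i),\,N_i'\Psi(y_i)\big),
$$
with the bilinear form $\langle a,a'\rangle-\langle b,b'\rangle$ on pairs $(a,b)$, $(a',b')$.

In both cases $\tau\le3t$ and $\mathcal L\le C(t^2+t^4)L_n$, because $n\ge m$ and the multipliers have finite fourth moments. If $\varphi$ denotes the Gaussian counterpart in the first case, then the counterpart in the second is $|\varphi|^2$. By (23) with $b_i=1/n$, $|\varphi-f(t)|\le C(t+t^2)/n$. Expanding the square gives
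$$
E|\hat f(t)-f(t)|^2\le C(t+t^3)L_n^{1/2}.
$$

Let $F$ be the distribution function of $\tilde T$. Apply (26) conditionally on the data to $\hat T/\sigma$. For $M\ge1$ we get
$$
E\sup_x|\hat F(x)-F(x)|\le C\big(M^{3/2}L_n^{1/4}+Mn^{-1/2}+M^{-1/2}\big).
$$
Under (3), $L_n\to0$. Letting $n\to\infty$ and then $M\to\infty$ proves the first claim.

Since $F$ is continuous, $F(\hat C_\gamma)\to1-\gamma$ in probability. By Theorem 3.2, $F(T_n)$ converges in law to the uniform distribution on $[0,1]$. The second claim follows. $\square$

**Proof of Theorem 5.1.** *Upper bound.* Rescale so that $s=1$. Since $\Pr(\|y-y'\|\le1)\ge1/2$, some closed unit ball has $P$-measure at least $1/2$. Translate its center to the origin.

Let $\Theta(y)=e^{-\|y\|^2/2}(1,y)\in\mathbb R^{p+1}$. The power series of $e^{\langle y,y'\rangle}$ shows that $K(y,y')-\langle\Theta(y),\Theta(y')\rangle$ is positive semidefinite. The Hilbert–Schmidt norm is monotone on nonnegative operators, so
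$$
\sigma\ge\|\operatorname{cov}\Theta(y)\|_F\ge\frac{E\|\Theta(y)-\Theta(y')\|^2}{2\sqrt{p+1}}.
$$

The event $\{\|y-y'\|\ge1,\ \min(\|y\|,\|y'\|)\le1\}$ has probability at least $\frac12+\frac34-1=\frac14$. On this event, suppose without loss of generality that $\|y\|\le1$. Put $a=e^{-\|y\|^2/2}$, $a'=e^{-\|y'\|^2/2}$ and $\delta=\|\Theta(y)-\Theta(y')\|$. The identity
$$
a'(y'-y)=(a'y'-ay)+(a-a')y
$$
gives $a'\le2\delta$. Hence $e^{-1/2}\le a\le a'+\delta\le3\delta$. Therefore $\sigma\ge c/\sqrt p$ for every $P$.

Let $\phi$ be the canonical feature map of $K$, with mean $\mu$ and covariance operator $\mathcal C$ under $P$. Then $\|\mathcal C\|_{\mathrm{HS}}=\sigma$. Since $|\tilde K|\le2$,
$$
|h|\le\frac2\sigma,\qquad g(y)=\frac{\langle\phi(y)-\mu,\mathcal C(\phi(y)-\mu)\rangle}{\sigma^2}\le\frac2\sigma .
$$
It follows that $L_n+|\Gamma_n|\le C\min(1,\sqrt p/m)$.

*Lower bound.* For $p<100$ the term $1/m$ suffices. For $p\ge100$, let $P_0$ be uniform on the standard basis of $\mathbb R^p$. Put $\beta=p^{-1/2}$ and $P=(1-\beta)P_0+\beta\delta_0$, where $\delta_0$ is the point mass at the origin. The distance $\|y-y'\|$ equals $\sqrt2$ with probability $(1-\beta)^2(1-1/p)>1/2$, so $s=\sqrt2$.

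Let $\mu_0$ and $\mathcal C_0$ be the mean and covariance of $\phi$ under $P_0$. The operator $\mathcal C_0$ has $p-1$ nonzero eigenvalues, each equal to $(1-e^{-1/2})/p$. Also,
$$
\mathcal C=(1-\beta)\mathcal C_0+\beta(1-\beta)(\phi(0)-\mu_0)^{\otimes2},\qquad\|\phi(0)-\mu_0\|^2\le2.
$$
Hence $\sigma\le3/\sqrt p$. Since $\|\phi(0)\|=1$,
$$
\tilde K(0,0)^{1/2}\ge\langle\phi(0),\phi(0)-\mu\rangle=(1-\beta)(1-e^{-1/4})\ge c.
$$
Therefore $g(0)\ge\beta\tilde K(0,0)^2/\sigma^2\ge c\sqrt p$, and
$$
L_n\ge\beta g(0)\min\{1,g(0)/m\}\ge c\min(1,\sqrt p/m).
$$

The first two assertions now follow from (1) and (2). If $p=o(m^2)$, the upper bound shows that (3) holds along every sequence of distributions. Theorem 4.1 then gives the uniform convergence of the level. $\square$

## References

[1] Bentkus, V. and Götze, F. (1999). Optimal bounds in non-Gaussian limit theorems for U-statistics. *Annals of Probability* **27** 454–521.

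[2] Bentkus, V., Jing, B.-Y. and Zhou, W. (2009). On normal approximations to U-statistics. *Annals of Probability* **37** 2174–2199.

[3] Dehling, H. and Mikosch, T. (1994). Random quadratic forms and the bootstrap for U-statistics. *Journal of Multivariate Analysis* **51** 392–413.

[4] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

[5] Gao, H. and Shao, X. (2023). Two sample testing in high dimension via maximum mean discrepancy. *Journal of Machine Learning Research* **24**. arXiv:2109.14913.

[6] Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research* **13** 723–773.

[7] Gretton, A., Fukumizu, K., Harchaoui, Z. and Sriperumbudur, B. K. (2009). A fast, consistent kernel two-sample test. *Advances in Neural Information Processing Systems* **22** 673–681.

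[8] Hall, P. (1982). *Rates of Convergence in the Central Limit Theorem*. Pitman.

[9] Hall, P. and Barbour, A. D. (1984). Reversing the Berry–Esseen inequality. *Proceedings of the American Mathematical Society* **90** 107–110.

[10] Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* **23** 169–192.

[11] Huang, K. H., Liu, X., Duncan, A. B. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. *Proceedings of the 36th Conference on Learning Theory* 3827–3918.

[12] Huang, K. H. and Orbanz, P. (2024). Slow rates of approximation of U-statistics and V-statistics by quadratic forms of Gaussians. arXiv:2406.12437.

[13] Ibragimov, I. A. (1966). On the accuracy of Gaussian approximation to the distribution functions of sums of independent variables. *Theory of Probability and Its Applications* **11** 559–579.

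[14] Imhof, J. P. (1961). Computing the distribution of quadratic forms in normal variables. *Biometrika* **48** 419–426.

[15] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[16] Liu, C., Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Berry–Esseen bounds for degenerate U-statistics. arXiv:2612.30656.

[17] Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

[18] Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Annals of Statistics* **42** 2382–2412.

[19] Wei, A., Jalali, M. and Sutherland, D. J. (2026). Maximum mean discrepancy with unequal sample sizes via generalized U-statistics. *Transactions on Machine Learning Research*. arXiv:2512.13997.

[20] Xu, M., Zhang, D. and Wu, W. B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

[21] Zhang, J.-T. and Smaga, Ł. (2022). Two-sample test for equal distributions in separate metric space: New maximum mean discrepancy based approaches. *Electronic Journal of Statistics* **16** 4090–4132.

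[22] *Generalized U-statistics with sample-size-dependent kernels: Limit theorems and bootstrap consistency*. Preprint, arXiv:2612.39910.
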